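\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\IND}[1]{\mathbf{1}\{#1\}}
\newcommand{\tmax}{\tau_{\max}}

\title{The Price of Censoring in Multi-Armed Bandits\\ with Several Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit problem of Bengs and H\"ullermeier, the learner chooses an arm and a resource limit, and sees the outcome only if the arm stays within the limit. We ask what happens when $d$ resources are limited at once. The limits are then only partially ordered, and the generic reductions give regret of order $T^{2/3}$ or worse. We show that with $n$ arms, regret $O(\sqrt{ndT\log(T/n)})$ is attainable over the whole continuum of limits, with no smoothness assumption. Our main result is a matching lower bound, including the logarithm, for every $d\ge 6$ and $T\gtrsim nd^5$. It holds for a fixed convex penalty function, even with one arm and a known consumption distribution. The logarithm is caused by censoring: with uncensored feedback, the regret is $O(\sqrt{ndT})$. It also disappears under censoring if the penalty is submodular and dominates the cost. The lower bound rests on the difficulty of adaptively finding a point planted in a randomly labelled system of dyadic boxes.
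\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit} (MAB) problem, a learner repeatedly picks one of several actions and learns only from the outcomes of its own choices. Bengs and H\"ullermeier \cite{BH} introduced a variant in which actions consume a resource. Along with the arm, the learner fixes a limit. An arm that exceeds the limit is aborted, yields neither a reward nor a measurement of its consumption, and triggers a penalty. The motivating application is algorithm selection, where an arm is a solver or a training procedure.

They name runtime, memory and energy as possible resources, and their model limits one of them. A job submitted to a computing cluster, however, typically carries several limits and is aborted as soon as one is violated. This changes the flow of information. With one resource, any two limits are comparable, so the largest plausible limit reveals the outcome for all other plausible limits. With several resources, there can be a continuum of incomparable plausible limits, and a limit above all of them can be far from optimal. Exploring with the maximal limit and then committing gives regret of order $T^{2/3}$. Zooming \cite{KSU}, which \cite{BH} use for a continuum of limits, needs smoothness and has worst-case regret of order $T^{(d+1)/(d+2)}$ in dimension $d$. How much does censoring really cost when there are $d$ resources?

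In this paper, we show that for $d\ge6$ and $T\gtrsim nd^5$ the minimax regret is
\[
\Theta\Big(\sqrt{ndT\log(T/n)}\Big),
\]
with absolute constants, against $O(\sqrt{ndT})$ without censoring. Thus, censoring never changes the exponent of $T$, but it does cost an unbounded factor.

After specifying the problem (Section~\ref{sec:problem}), we treat finitely many limits in Section~\ref{sec:finite}, using estimates whose variance does not depend on how many limits are incomparable. In Section~\ref{sec:arbitrary}, a data-dependent grid extends this to all limits. The logarithm enters there as the logarithm of the grid size, the kind of factor that chaining usually removes. Section~\ref{sec:price} contains our main result, which says that no learner can remove it, and two situations in which it does vanish. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}. A list of symbols and all proofs are in the appendix.

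\section{The Bandit Problem}\label{sec:problem}

The model is that of \cite{BH} with vectors in place of scalars. Inequalities between vectors hold coordinatewise, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Logarithms are natural.

\paragraph{Learning Process.} There are $T$ rounds, where $T$ is known, and $d$ resources. The admissible limits are $\M=[0,1]^d$, and the maximal limit is $\tmax=(1,\dots,1)$.

\paragraph{Arms.} There are $n\ge1$ arms. In round $t$, arm $i\in[n]$ has an outcome $(R_{i,t},C_{i,t})\in[0,1]\times\R_+^d$, consisting of a reward and a consumption vector. Outcomes are independent across arms and rounds, and those of arm $i$ have an unknown distribution $P_i$. We assume nothing about $P_i$. In particular, it may have atoms, and its coordinates may be dependent.

\paragraph{Learner and Feedback.} In round $t$, a possibly randomized learner chooses $(I_t,\tau_t)\in[n]\times\M$. If $C_{I_t,t}\le\tau_t$, it observes $(R_{I_t,t},C_{I_t,t})$. Otherwise the round is \emph{censored}, and the learner observes only this fact.

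\paragraph{Profit and loss account.} The learner knows a cost function $c:\R^d_+\to[0,1]$ and a penalty function $\lambda:\M\to[0,1]$, both measurable and nondecreasing. Larger bounded penalties are handled by rescaling. The gain of the limit $\tau$ under the outcome $(r,x)$ is
\begin{equation}\label{eq:gain}
g(\tau;r,x)=(r-c(x))\IND{x\le\tau}-\lambda(\tau)\IND{x\not\le\tau}\in[-1,1],
\end{equation}
and the penalized expected gain of a pair is $\nu_{i,\tau}=\E\, g(\tau;R_{i,1},C_{i,1})$.

\begin{example}\label{ex}
A company trains models on rented hardware and reserves time, memory, disk space and so on for each run. If a successful run is billed for what it used and a failed run for a multiple of what it reserved, then $c$ and $\lambda$ are linear on $\M$, with $c\le\lambda$. If two resources share a prepaid allowance and only the excess is billed, then $\lambda$ contains a term such as $(\tau_1+\tau_2-1)_+$.
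\end{example}

\paragraph{Quality of a learner.} Let $\nu^*=\sup_{i,\tau}\nu_{i,\tau}$ and $\Delta_{i,\tau}=\nu^*-\nu_{i,\tau}$. The regret is $\Reg=\E\sum_{t=1}^T\Delta_{I_t,\tau_t}$. For given $c$ and $\lambda$, the minimax regret is the infimum over learners of the supremum of $\Reg$ over $P_1,\dots,P_n$.

\section{Finite Number of Resource Limits}\label{sec:finite}

Suppose first that the learner competes with the pairs in $\mathcal A=\{(i,\tau):i\in[n],\ \tau\in\M_i\}$, where each $\M_i\subset\M$ is finite and nonempty. It may also use the limit $\tmax$. Fix $L\ge2$ with $|\M_i|\le e^L$ for all $i$.

\subsection{Gain Estimates}

Given a distribution $p_t$ on $\mathcal A$ and $\gamma\in(0,1/2]$, the learner draws its pair from $p_t$ with probability $1-\gamma$. Otherwise it plays a uniformly random arm with limit $\tmax$. Given the outcomes, it observes the outcome of arm $i$ with probability
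\[
\pi_{t,i}=(1-\gamma)y_{t,i}+\frac\gamma n,\qquad\text{where}\quad y_{t,i}=\sum_{\tau\in\M_i:\ \tau\ge C_{i,t}}p_t(i,\tau).
\]
The learner can compute $\pi_{t,i}$ whenever it does observe this outcome. It can therefore form the estimate
\begin{equation}\label{eq:est}
\hat g_t(i,\tau)=\frac{\IND{I_t=i,\ C_{i,t}\le\tau_t}}{\pi_{t,i}}\,\IND{C_{i,t}\le\tau}\,\big(R_{i,t}-c(C_{i,t})+\lambda(\tau)\big)-\lambda(\tau).
\end{equation}
Note that $\tau$ need not be comparable with $\tau_t$. A completed run is informative about every limit under which it would have been completed. If $\pi_{t,i}$ is small, then so is the $p_t$-mass of these limits, which keeps the average variance bounded.

\subsection{Resource-censored Mirror Descent}

Let $\beta=1/L$, $\gamma=\min\{1/2,\sqrt{nL/T}\}$ and $\eta=\gamma/(8n^{1-\beta})$. Let $D$ be the Bregman divergence of the Tsallis regularizer $\Psi(p)=-\sum_ap(a)^{1-\beta}/(\beta(1-\beta))$. Resource-censored Mirror Descent (\texttt{RCMD}) starts with the uniform distribution $p_1$, samples as above, and lets $p_{t+1}$ maximize $\eta\langle p,\hat g_t\rangle-D(p,p_t)$ over distributions $p$ on $\mathcal A$. Its guarantee needs no stochastic assumption (see Appendix~\ref{app:finite}).

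\begin{theorem}\label{thm:finite}
For every fixed sequence of outcomes, every $(i,\tau)\in\mathcal A$ and every $T'\le T$, \texttt{RCMD} satisfies
\[
\E\sum_{t=1}^{T'}\big(g(\tau;R_{i,t},C_{i,t})-g(\tau_t;R_{I_t,t},C_{I_t,t})\big)\le50\sqrt{nLT}.
\]
\end{theorem}

\section{Arbitrary Resource Limits}\label{sec:arbitrary}

\subsection{Grid-\texttt{RCMD}}

Since $\nu_{i,\tau}$ may jump at unknown places, we let the data choose the grid. In an initial stage, each arm is played $m=\lceil\sqrt{dT/n}\rceil$ times with limit $\tmax$. Let $V_{i,j}$ consist of $0$ and the $j$th coordinates of the consumption vectors observed for arm $i$, and set
\begin{equation}\label{eq:grid}
\M_i=V_{i,1}\times\dots\times V_{i,d}.
\end{equation}
In the remaining rounds, \texttt{g-RCMD} (grid-\texttt{RCMD}) runs \texttt{RCMD} on these sets with $L=\max\{2,d\log(m+1)\}$.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:upper}
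For all $n,d\ge1$, all $T\ge n$, and all $c$, $\lambda$ and $P_1,\dots,P_n$, \texttt{g-RCMD} satisfies
\[
\Reg\le55\sqrt{ndT\log(eT/n)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}
Returning the pair played in a uniformly random round gives expected simple regret $\Reg/T$. For one resource, \cite[Theorem~2]{BH} gives the rate $(\log T/T)^{1/(d_0+2)}$ under a local smoothness assumption, where $d_0$ is a near-optimality dimension. Theorem~\ref{thm:upper} gives the exponent $1/2$ for every instance and every number of resources.
\end{remark}

\section{The Price of Censoring}\label{sec:price}

\subsection{A Matching Lower Bound}

For $d\ge6$, let $k=3\lfloor d/6\rfloor$ and consider the shared-allowance penalty
\[
\lambda^\circ(\tau)=\max_{j\in[k]}\,(\tau_{2j-1}+\tau_{2j}-1)_+ .
\]
It is convex and Lipschitz, and it does not depend on $n$ or $T$.

\begin{theorem}\label{thm:lower}
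There are absolute constants $K_0,\kappa_0>0$ with the following property. Let $d\ge6$, $n\ge1$, $T\ge K_0nd^5$, $c\equiv0$ and $\lambda=\lambda^\circ$. For every learner, there are distributions $P_1,\dots,P_n$ under which
\[
\Reg\ge\kappa_0\sqrt{ndT\log(T/n)}.
\]
This remains true if all arms have the same known consumption distribution and $C_{I_t,t}$ is revealed in every round, so that only the reward is censored.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its idea is as follows. A limit with zero penalty encodes a point of $[0,1)^k$, a consumption vector encodes a box, and a run is completed when the box contains the point. We superimpose $s\asymp d\log q$ partitions of the cube, each into $q$ dyadic boxes. Every box carries a hidden reward in $\{0,1\}$. For one arm, all $s$ boxes containing a hidden point have reward one. All other boxes have reward one with a small constant probability and serve as decoys.

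Until the learner locates the hidden point, each round costs regret of order $1/q$, and each observed reward costs regret of order one. Without decoys, about $nq$ observations would give the first clue. We choose the partitions so that, with decoys, a constant fraction of all $nsq$ rewards must be observed. The difficulty is that the learner sees many planted boxes on the way, so we have to show that it cannot follow up on them. Balancing $T/q$ against $nsq$ then gives $\sqrt{nsT}$.

\subsection{When the Logarithm Disappears}

Call the feedback \emph{uncensored} if the outcome of the chosen arm is always revealed, while gains are still given by \eqref{eq:gain}. Call $\lambda$ \emph{submodular} if $\lambda(\tau\vee\tau')+\lambda(\tau\wedge\tau')\le\lambda(\tau)+\lambda(\tau')$ for all $\tau,\tau'$. Sums of penalties for the individual resources are submodular, as in the first part of Example~\ref{ex}.

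\begin{theorem}\label{thm:nolog}
There is an absolute constant $K_1$ such that the following holds for all $n,d,T$.
\begin{itemize}
\item[(a)] With uncensored feedback, the minimax regret is at most $K_1\sqrt{ndT}$ for all $c$ and $\lambda$.
\item[(b)] With censored feedback, it is at most $K_1d\sqrt{ndT}$ if $\lambda$ is submodular and $c\le\lambda$ on $\M$.
\end{itemize}
\end{theorem}

The reason for (b) is that the coordinatewise maximum of near-optimal limits is then itself near-optimal (see Appendix~\ref{app:nolog}).

Taking zero consumption and $c\equiv0$ embeds the classical MAB problem, whose minimax regret is $\Omega(\sqrt{nT})$ for $2\le n\le T$ \cite{ACFS}. Theorems~\ref{thm:upper}--\ref{thm:nolog} therefore give the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, the minimax regret is $\Theta(\sqrt{ndT\log(T/n)})$, and no other choice of $c$ and $\lambda$ gives a larger order. For fixed $d\ge6$ and all $n\ge2$, censoring multiplies the minimax regret by $\Theta(\sqrt{\log(T/n)})$.
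\end{corollary}

\section{Related Work}\label{sec:related}

The model with one resource is due to Bengs and H\"ullermeier \cite{BH}. A single interruption time also appears in bandits with an overall budget \cite{CES,SMG}. With one resource the feedback is nested. Eliminating actions while playing the most informative survivor is a known method for such feedback \cite{ZC}. Our proof of Theorem~\ref{thm:nolog} combines it with the confidence widths of MOSS \cite{AB} and a lattice argument in the style of Topkis \cite{Topkis}. Censored budget allocation \cite{BCCC,MFPSP} also has vector actions, but there each coordinate serves a separate task with its own feedback.

\emph{Feedback graphs} \cite{ACDK} capture the fact that a limit reveals the gains of all smaller limits. Their $\sqrt T$ bounds scale with the root of the independence number, which is of order $nG^{d-1}$ for $G$ grid values per resource and fixed $d$. Theorem~\ref{thm:finite} has $nd\log G$ in its place. Castiglioni, Lunghi and Marchesi \cite{CLM} study a related objective for $d=2$ when only the bit $\IND{C\le\tau}$ is observed. They obtain regret $\widetilde O(T^{7/10})$, and $\Omega(T^{2/3})$ is unavoidable with that feedback.

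The work closest to our upper bound concerns \emph{win-only feedback} in auctions \cite{WPR,FPS}. Feng, Podimata and Syrgkanis \cite{FPS} obtain regret $O(\sqrt{T\log|\mathcal A|})$ by weighting with the probability of the outcome rather than of the action, and \eqref{eq:est} follows this idea. Their general algorithm is told in every round which actions would have won. Here that would mean seeing the consumption of censored runs, a requirement we avoid by occasionally playing $\tmax$. Theorem~\ref{thm:lower} holds even with this extra information. A similar variance bound is used in bandit multiclass classification \cite{ECKMM}, where no action reveals the outcome with certainty. Tuning the Tsallis exponent to save a factor $\log n$ is taken from \cite{KP,EECC}. Logarithmic factors are known to be necessary for feedback graphs \cite{EECC}, where they are present already with full information. The factor in Theorem~\ref{thm:lower} is absent without censoring.

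Finally, systems of dyadic boxes and their encoding by orthants underlie the lower bounds for \emph{$\varepsilon$-nets} of Pach and Tardos \cite{PT} and of Kupavskii, Mustafa and Pach \cite{KMP}. Those bounds concern sets that meet every range, whereas we need a bound on the adaptive search for one random range. Controlling a likelihood ratio through the overlap of two planted sets is standard in combinatorial testing \cite{ACHZ,ABDL}, and adaptive search for a planted clique is studied in \cite{RS}. Our argument truncates the likelihood ratio and combines it with a random choice of box shapes.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the minimax regret of bandits with censored consumption of $d\ge6$ resources up to absolute constants, for $T\gtrsim nd^5$. Incomparable limits do not change the exponent of $T$, but they can force an additional factor $\sqrt{\log T}$. Whether they do depends on the penalty function.

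Several questions remain. For $2\le d\le5$ and general penalties, we do not know whether the logarithm is needed. Our construction uses boxes with three nontrivial sides, and each side takes two resources. The constants in Theorem~\ref{thm:lower} are extremely poor, so it is a statement about rates rather than practical horizons. The extra factor $d$ in Theorem~\ref{thm:nolog}(b) may be avoidable. Finally, our grids have size exponential in $d$, and efficient learners for structured penalties would be of interest.

\appendix

\section*{List of Symbols}

\begin{tabular}{l|l}
$n,d,T$ & numbers of arms, resources and rounds\\
$\M,\tmax,\M_i$ & admissible limits, maximal limit, finite set of limits of arm $i$\\
$c,\lambda,g$ & cost, penalty and gain functions\\
$\nu_{i,\tau},\nu^*,\Delta_{i,\tau}$ & penalized expected gain, its supremum, sub-optimality gap\\
$\bar\nu$ & largest penalized expected gain on the grids \eqref{eq:grid}\\
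$s,q$ & number of partitions and of boxes per partition (Appendix~\ref{app:lower})\\
$\B,A_\theta,B(\tau)$ & all boxes, boxes containing $\theta$, boxes completed under $\tau$
\end{tabular}

\section{Proof of Theorem \ref{thm:finite}: Regret Bound of \texttt{RCMD}}\label{app:finite}

If $\sqrt{nL/T}>1/2$, the trivial bound $2T$ suffices. So let $\gamma=\sqrt{nL/T}$. Write $g_t(i,\tau)=g(\tau;R_{i,t},C_{i,t})$, and let $\E_t$ be the expectation given the past. Since $g(\tau;r,x)=(r-c(x)+\lambda(\tau))\IND{x\le\tau}-\lambda(\tau)$, we have $\E_t\hat g_t=g_t$.

\medskip\noindent\textbf{First part: Range and variance of the estimates.}
If $\tau\ge C_{i,t}$, then $p_t(i,\tau)\le y_{t,i}\le2\pi_{t,i}$. Moreover, $\pi_{t,i}\ge\gamma/n$ and $|r-c(x)+\lambda(\tau)|\le2$. Hence, for every $a\in\mathcal A$,
\[
p_t(a)^\beta|\hat g_t(a)|\le2^{1+\beta}(n/\gamma)^{1-\beta}+1\le4n^{1-\beta}/\gamma .
\]
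Thus $z_a=\eta p_t(a)^\beta\hat g_t(a)$ satisfies $|z_a|\le1/2$. Next, $\sum_{\tau\ge C_{i,t}}p_t(i,\tau)^{1+\beta}\le y_{t,i}^{1+\beta}$ and $\sum_iy_{t,i}\le1$ give
\begin{equation}\label{eq:var}
\E_t\sum_ap_t(a)^{1+\beta}\hat g_t(a)^2\le2+8\sum_i\frac{y_{t,i}^{1+\beta}}{\pi_{t,i}}\le2+16\sum_iy_{t,i}^\beta\le18n^{1-\beta}.
\end{equation}

\noindent\textbf{Second part: Mirror descent.}
Let $u$ be the point mass at the comparator. All $p_t$ have full support, because the partial derivatives of $\Psi$ tend to $-\infty$ at the boundary. Optimality of $p_{t+1}$ and the three-point identity for $D$ yield
\[
\eta\langle u-p_t,\hat g_t\rangle\le D(u,p_t)-D(u,p_{t+1})+\sup_{p\in\R_+^{\mathcal A}}\big(\eta\langle p-p_t,\hat g_t\rangle-D(p,p_t)\big).
\]
The supremum is attained at $p(a)=p_t(a)(1-\beta z_a)^{-1/\beta}$. For $0\le z\le1/2$, Bernoulli's inequality gives $1\le(1-\beta z)^{-1/\beta}\le(1-z)^{-1}\le1+2z$. For $z<0$, we have $1\ge(1-\beta z)^{-1/\beta}\ge e^z\ge1+z$. As $D\ge0$, the supremum is at most $2\eta^2\sum_ap_t(a)^{1+\beta}\hat g_t(a)^2$. Also,
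\[
D(u,p_1)=\Psi(u)-\Psi(p_1)\le\frac{|\mathcal A|^\beta}{\beta(1-\beta)}\le2eLn^\beta .
\]
The conditional expected gain of the learner is at least $\langle p_t,g_t\rangle-2\gamma$. Summing over $t$ and using \eqref{eq:var}, we bound the regret by
\[
\frac{2eLn^\beta}{\eta}+36\eta n^{1-\beta}T+2\gamma T=\frac{16enL}{\gamma}+6.5\,\gamma T\le50\sqrt{nLT}.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}: Regret Bound of \texttt{g-RCMD}}\label{app:upper}

Let $\bar\nu=\max_{i}\max_{\tau\in\M_i}\nu_{i,\tau}$ for the random grids \eqref{eq:grid}.

\begin{lemma}\label{lem:grid}
If $T\ge100nd$, then $m+1\le T/n$, the initial stage has regret at most $3\sqrt{ndT}$, and $T\,\E(\nu^*-\bar\nu)\le2\sqrt{ndT}$.
\end{lemma}

\begin{proof}
We have $m+1\le T/(10n)+2\le T/n$ and $2nm\le2\sqrt{ndT}+2n\le3\sqrt{ndT}$.

Fix $(i,\tau)$, and let $\tau'$ be the largest point of $\M_i$ below $\tau$. Since $\lambda(\tau')\le\lambda(\tau)$,
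\[
g(\tau;r,x)-g(\tau';r,x)\le2\sum_{j=1}^d\IND{x\le\tau,\ x_j>\tau'_j}.
\]
Add a fresh consumption vector of arm $i$ to the $m$ initial ones. Among these $m+1$ vectors, consider those that are at most $\tmax$ and have $j$th coordinate at most $\tau_j$. If the $j$th indicator equals one for the fresh vector, then it is one of them and has strictly the largest $j$th coordinate. By exchangeability, this has probability at most $1/(m+1)$. Hence $\nu_{i,\tau}-\E\bar\nu\le2d/(m+1)\le2\sqrt{nd/T}$. Now take the supremum over $(i,\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<100nd$, then $\Reg\le2T\le20\sqrt{ndT}$. Otherwise $L\le d\log(T/n)$. Condition on the initial stage, apply Theorem~\ref{thm:finite} to a pair attaining $\bar\nu$, and average over the later outcomes. With Lemma~\ref{lem:grid}, this gives $\Reg\le5\sqrt{ndT}+50\sqrt{ndT\log(T/n)}$.
\end{proof}

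\section{Proof of Theorem \ref{thm:lower}: The Lower Bound}\label{app:lower}

We construct a system of boxes, show that a point planted in it is hard to find, and then embed this search problem into the bandit problem. We use the absolute constants
\[
\rho=2^{-96},\qquad\kappa=\frac{\log2}{9},\qquad\zeta=\Big(\frac{\kappa\rho}{36}\Big)^2,\qquad\delta=\frac{\zeta^2}{512}.
\]

\subsection{A System of Boxes with Small Overlaps}

Let $h=\lfloor d/6\rfloor$, so that $k=3h$, and split $[k]$ into three groups $J_1,J_2,J_3$ of size $h$. For a positive integer $\ell$, put
\[
q=2^{5\ell},\qquad s=9h\ell .
\]
A \emph{shape} is a vector $a\in\mathbb N_0^k$ with exactly one nonzero entry in each group, where these three entries lie in $[\ell,3\ell]$ and sum to $5\ell$. A \emph{box} of shape $a$ is a product of half-open dyadic intervals in $[0,1)$ with lengths $2^{-a_1},\dots,2^{-a_k}$. The $q$ boxes of a given shape partition $[0,1)^k$.

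Given a list of $s$ shapes, let $\B$ be the disjoint union of the corresponding $s$ partitions. Thus $|\B|=sq$, and a repeated shape contributes distinct copies of its boxes. For $\theta\in[0,1)^k$, let $A_\theta\subset\B$ be the set of the $s$ boxes containing $\theta$. It is determined by the first $3\ell$ binary digits of the coordinates of $\theta$, so there are at most $2^{3\ell k}=2^s$ such sets.

\begin{lemma}\label{lem:overlap}
There is an absolute constant $\ell_1$ such that, for $\ell\ge\ell_1$ and $h\le2^{8\ell/3}$, some list of $s$ shapes has the following property. If $b$ is uniform in $\B$ and $\theta,\theta'$ are independent uniform points of $b$, then
\[
\E\,\rho^{-\min\{\zeta s,\ |A_\theta\cap A_{\theta'}|-1\}}\le16 .
\]
\end{lemma}

\begin{proof}
Draw the $s$ shapes independently as follows. Choose coordinates $j_1\in J_1$, $j_2\in J_2$, $j_3\in J_3$ and values $a_{j_1},a_{j_2}\in\{\ell,\dots,2\ell-1\}$ independently and uniformly, and set $a_{j_3}=5\ell-a_{j_1}-a_{j_2}$. It suffices to prove the bound on average over the list.

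Condition on the index of the partition that $b$ belongs to and on its shape $a$. The longest common binary prefix of $\theta_j$ and $\theta_j'$ has length $a_j+G_j$, where the $G_j$ are independent and $\Prob(G_j\ge r)=2^{-r}$ for $r\in\mathbb N_0$. The two points share a box of shape $a'$ if and only if $a'\le a+G$. The other $s-1$ shapes are independent of $(a,G)$. Given $(a,G)$, the variable $|A_\theta\cap A_{\theta'}|-1$ is therefore binomial with parameters $s-1$ and $p$, where $p$ is the probability that a random shape satisfies $a'\le a+G$. The conditional expectation of the quantity in the lemma is at most
\begin{equation}\label{eq:cond}
\min\{\rho^{-\zeta s},(1+p/\rho)^s\}\le\exp\big(s\min\{\zeta,p\}/\rho\big).
\end{equation}

To bound $p$, define the independent random variables
\[
W=1+\sum_{j:\,a_j>0}G_j,\qquad N=|\{j:a_j=0,\ G_j\ge\ell\}| .
\]
Suppose that $a'\le a+G$. If $a'$ has the same support as $a$, then each of its nonzero entries has at most $W$ possible values, because $a$ and $a'$ have the same sum. If the supports differ, then in each group $a'$ uses either the same coordinate as $a$ or one of the $N$ coordinates just counted. This leaves at most $(N+1)^3-1\le7N^3$ supports. Each support has probability $h^{-3}$, so
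\[
p\le p_1+p_2,\qquad p_1=\frac{W^2}{h^3\ell^2},\qquad p_2=\frac{7N^3}{h^3}.
\]
Bounding a minimum by a weighted geometric mean gives
\[
s\min\{\zeta,p_1\}\le s\sqrt{\zeta p_1}\le9\sqrt\zeta\,W,\qquad
s\min\{\zeta,p_2\}\le s\zeta^{2/3}p_2^{1/3}\le18\sqrt\zeta\,\ell N .
\]
Let $N_0=(\rho h^2/(504\ell))^{1/3}$. If $N\le2N_0$, then $sp_2\le\rho$. Otherwise, $N\le2(N-N_0)$. Since $36\sqrt\zeta/\rho=\kappa$, in both cases
\begin{equation}\label{eq:exponent}
s\min\{\zeta,p\}/\rho\le1+\kappa W+\kappa\ell(N-N_0)_+ .
\end{equation}

Now $\E e^{\kappa W}=e^\kappa(2-e^\kappa)^{-3}\le2$. The variable $N$ is binomial with parameters $3h-3$ and $2^{-\ell}$, so the assumption on $h$ gives
\[
\E e^{\kappa\ell N}\le\exp(3h2^{-8\ell/9})\le\exp(3h^{2/3}).
\]
On the other hand, $\kappa\ell N_0=\kappa(\rho/504)^{1/3}\ell^{2/3}h^{2/3}\ge3h^{2/3}$ once $\ell$ exceeds an absolute constant $\ell_1$. Hence $\E e^{\kappa\ell(N-N_0)_+}\le1+\E e^{\kappa\ell(N-N_0)}\le2$. By \eqref{eq:cond}, \eqref{eq:exponent} and independence, the expectation in the lemma is at most $4e\le16$.
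\end{proof}

From now on, $\B$ is a system provided by Lemma~\ref{lem:overlap}.

\subsection{Searching for a Planted Point}

A \emph{labelling} is a vector $\sigma\in\{0,1\}^{\B}$, and we write $\sigma(S)=\sum_{b\in S}\sigma_b$. A \emph{search procedure} inspects the labels of distinct boxes one after another. The next box, and the decision to stop, may depend on the labels seen so far and on independent randomness.

Let $\xi$ have independent Bernoulli$(\rho)$ entries, and let $\theta$ be uniform in $[0,1)^k$ and independent of $\xi$. Under $\Prob_0$, the labelling is $\xi$. Under $\Prob_1$, it is $\xi\vee\mathbf 1_{A_\theta}$. Let $Q$ be the number of inspected boxes, and let $X$ be the number of inspected boxes in $A_\theta$.

\begin{lemma}\label{lem:search}
Every search procedure satisfies
\[
\Prob_1(X\ge\zeta s)\le\frac4\zeta\sqrt{\frac{\E_0Q}{sq}} .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, we may assume that the procedure is deterministic. If $b$ is inspected, let $D_b$ be the set of boxes inspected before it. For $S\subseteq\B$, define
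\[
\Lambda_b(S)=\IND{b\text{ is inspected}}\prod_{f\in D_b\cap S}\frac{\sigma_f}{\rho}.
\]
Consider a transcript after which the procedure inspects $b$. Forcing all labels in $S$ to be one multiplies its $\Prob_0$-probability by $\Lambda_b(S)$. These transcripts are mutually exclusive, so $\E_0\Lambda_b(S)\le1$.

Put $Y_b(\theta)=\Lambda_b(A_\theta)\IND{|D_b\cap A_\theta|<\zeta s}$, and let $Z_b$ be the average of $Y_b(\theta)$ over $\theta\in b$. We have
\[
\min\{X,\zeta s\}\le\sum_{b\in A_\theta}\IND{b\text{ is inspected},\ |D_b\cap A_\theta|<\zeta s}.
\]
Each box has volume $1/q$, and $Z_b=0$ unless $b$ is inspected. The change of measure above and the Cauchy--Schwarz inequality thus give
\begin{equation}\label{eq:cs}
\E_1\min\{X,\zeta s\}\le\frac1q\sum_{b\in\B}\E_0Z_b\le\frac1q\sqrt{\E_0Q}\,\Big(\sum_{b\in\B}\E_0Z_b^2\Big)^{1/2}.
\end{equation}
Let $\theta,\theta'\in b$. As the labels are binary,
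\[
\Lambda_b(A_\theta)\Lambda_b(A_{\theta'})=\rho^{-|D_b\cap A_\theta\cap A_{\theta'}|}\,\Lambda_b(A_\theta\cup A_{\theta'}).
\]
The box $b$ belongs to $A_\theta\cap A_{\theta'}$ but not to $D_b$. Together with the truncation in $Y_b$, this yields
\[
Y_b(\theta)Y_b(\theta')\le\rho^{-\min\{\zeta s,\ |A_\theta\cap A_{\theta'}|-1\}}\,\Lambda_b(A_\theta\cup A_{\theta'}).
\]
Take $\E_0$, average over $\theta,\theta'\in b$, and sum over $b$. Lemma~\ref{lem:overlap} gives $\sum_b\E_0Z_b^2\le16sq$. The claim follows from \eqref{eq:cs} and Markov's inequality.
\end{proof}

Call a labelling $\sigma$ \emph{flat} if $\sigma(A_\theta)\le s/32$ for all $\theta$. A union bound over the at most $2^s$ sets $A_\theta$ and their subsets gives
\begin{equation}\label{eq:flat}
\Prob(\xi\text{ is not flat})\le2^s\cdot2^s\rho^{s/32}=2^{-s}.
\end{equation}

\subsection{The Bandit Instances}

Encode the box $b=\prod_j[l_j,r_j)$ by the consumption vector
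\[
x(b)=(l_1,1-r_1,\dots,l_k,1-r_k,0,\dots,0)\in[0,1]^d .
\]
A labelling $\sigma$ defines an arm as follows. With probability $7/8$, the reward is $0$ and the consumption is $(2,\dots,2)$, which exceeds every limit. With probability $1/8$, a box $b$ is drawn uniformly from $\B$, and the outcome is $(\sigma_b,x(b))$. The consumption distribution does not depend on $\sigma$.

Let $B(\tau)=\{b\in\B:x(b)\le\tau\}$. A round with limit $\tau$ is uncensored with probability $\omega(\tau)=|B(\tau)|/(8sq)$.

\begin{lemma}\label{lem:geometry}
Let $\tau\in\M$ and $w=\lambda^\circ(\tau)$. Then $\omega(\tau)\le1/q+3w/8$. If $w\le2/q$, then $B(\tau)$ is contained in a union of eight sets $A_\theta$.
\end{lemma}

\begin{proof}
Put $u_j=\tau_{2j-1}$ and $v_j=1-\tau_{2j}$. A box belongs to $B(\tau)$ if and only if $l_j\le u_j$ and $r_j\ge v_j$ for all $j$. In that case, $[l_j,r_j]$ meets $F_j=[\min\{u_j,v_j\},u_j]$, which has length at most $w$. At most $2^aw+2$ closed dyadic intervals of length $2^{-a}$ meet $F_j$. So the fraction of the boxes of shape $a$ that belong to $B(\tau)$ is at most
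\[
\prod_{j:\,a_j>0}\min\{1,2^{1-a_j}+w\}\le\frac8q+3w .
\]
Here we used that a product of three numbers in $[0,1]$ is $1$-Lipschitz in each factor. This proves the first claim.

If $w\le2/q$, then $2^{3\ell}w<1$. Hence one or two closed dyadic subintervals of $[0,1]$ of length $2^{-3\ell}$ meet $F_j$. Let $z_j^0,z_j^1$ be their midpoints, possibly equal. The $j$th side of every box in $B(\tau)$ contains one of them. For $\epsilon\in\{0,1\}^3$, define a point $\theta^\epsilon$ by $\theta_j^\epsilon=z_j^{\epsilon_r}$ for $j\in J_r$. A box has only one nontrivial side in each group, so every box in $B(\tau)$ contains one of these eight points.
\end{proof}

A \emph{planted instance} consists of flat labellings $\xi^1,\dots,\xi^n$, an arm $i_0$ and a point $\theta$. Arm $i_0$ uses the labelling $\xi^{i_0}\vee\mathbf 1_{A_\theta}$, and every other arm $i$ uses $\xi^i$. Call a pair $(i,\tau)$ \emph{good} if $\nu_{i,\tau}\ge1/(16q)$.

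\begin{lemma}\label{lem:good}
In a planted instance, every good pair has $i=i_0$ and $|B(\tau)\cap A_\theta|\ge s/4$. Moreover, every pair satisfies
\[
1\le16q\,\Delta_{i,\tau}+\IND{(i,\tau)\text{ is good}},\qquad\omega(\tau)\le29\,\Delta_{i,\tau}+\frac1q\IND{(i,\tau)\text{ is good}} .
\]
\end{lemma}

\begin{proof}
The limit $(\theta_1,1-\theta_1,\dots,\theta_k,1-\theta_k,1,\dots,1)$ has zero penalty and completes all boxes in $A_\theta$. Hence $\nu^*\ge1/(8q)$. Let $\sigma$ be the labelling of arm $i$, and let $w=\lambda^\circ(\tau)$. By Lemma~\ref{lem:geometry},
\begin{equation}\label{eq:nu}
\nu_{i,\tau}\le\frac{\sigma(B(\tau))}{8sq}-\frac78w\le\frac1q-\frac w2 .
\end{equation}

If the pair is good, then \eqref{eq:nu} gives $\sigma(B(\tau))\ge s/2$ and $w\le2/q$. Lemma~\ref{lem:geometry} and flatness then give $\omega(\tau)\le1/q$ and $\xi^i(B(\tau))\le8s/32=s/4$. So at least $s/4$ of the ones in $B(\tau)$ are planted.

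If the pair is not good, then $1/q\le16\Delta_{i,\tau}$. By \eqref{eq:nu}, $w\le2\Delta_{i,\tau}+2/q\le34\Delta_{i,\tau}$. Thus $\omega(\tau)\le1/q+3w/8\le29\Delta_{i,\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{First part: Parameters.}
Let $\ell$ be the smallest positive integer with $nsq^2\ge T$, and let $K_0\ge1$ be large. From $T\ge K_0nd^5$ and $d\ge6h$, we get $\ell2^{10\ell}\ge K_0h^4$. This has two consequences. First, $h\le\ell^{1/4}2^{5\ell/2}\le2^{8\ell/3}$. Second, by the choice of $K_0$, we may assume that $\ell$ exceeds any given absolute constant. In particular, Lemma~\ref{lem:overlap} applies. Minimality of $\ell\ge2$ gives
\begin{equation}\label{eq:T}
T\le nsq^2\le2^{11}T .
\end{equation}
Put $H=\lfloor\delta nsq\rfloor$. For $\ell$ beyond an absolute constant, we have
\begin{equation}\label{eq:large}
2^{-s}\le\delta,\qquad H\ge\frac{\delta nsq}2,\qquad\frac{64sq}T+\frac{64s}H\le\frac{2^{17}}q+\frac{128}{\delta q}\le\frac14 .
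\end{equation}

\noindent\textbf{Second part: Choice of the instance.}
Fix a learner, which may see the consumption in every round. Its \emph{truncated run} ends after round $T$ or after the $H$th uncensored round, whichever comes first. Say that a box of arm $i$ is \emph{seen} when arm $i$ is played and draws this box in an uncensored round. Let $Q_i$ be the number of distinct boxes of arm $i$ seen in the truncated run.

First give all arms independent labellings distributed as $\xi$ conditioned on being flat. Since $\sum_iQ_i\le H$, some arm $i_0$ has $\E Q_{i_0}\le\delta sq$. Now drop the conditioning for arm $i_0$ only. By \eqref{eq:flat}, \eqref{eq:large} and $Q_{i_0}\le sq$, we then have $\E Q_{i_0}\le2\delta sq$.

The truncated run is a search procedure for the labelling of arm $i_0$. Its independent randomness consists of the other labellings, the random draws of all arms in all rounds (whether a box is drawn, and which), and the learner's coins. A label is inspected when its box is first seen. No other label affects the feedback, even if consumption is always revealed.

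Plant a uniform point $\theta$ in arm $i_0$, and let $X$ be the number of distinct boxes of $A_\theta$ seen on this arm in the truncated run. Lemma~\ref{lem:search} gives $\Prob(X\ge\zeta s)\le4\sqrt{2\delta}/\zeta=1/4$. Conditioning on $\xi^{i_0}$ being flat at most doubles this probability. By averaging, there is a fixed planted instance in which
\begin{equation}\label{eq:half}
\Prob(X<\zeta s)\ge1/2 .
\end{equation}

\noindent\textbf{Third part: Regret in this instance.}
Let $t_0$ be the first round after which either the truncated run ends or at least $\zeta s$ planted boxes have been seen. The event $\{t\le t_0\}$ is determined before round $t$. Among the first $t_0$ rounds, let $\Gamma$ count those with a good pair, and let $U$ count the uncensored ones.

Suppose that a good pair is played in round $t\le t_0$. By Lemma~\ref{lem:good}, $B(\tau_t)$ contains at least $s/4-\zeta s\ge s/8$ planted boxes not seen so far. One of them is seen in this round with conditional probability at least $1/(64q)$. There are only $s$ planted boxes, so $\E\Gamma\le64sq$. Summing the two inequalities of Lemma~\ref{lem:good} over $t\le t_0$ gives
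\[
\E t_0\le16q\,\Reg+64sq,\qquad\E U\le29\,\Reg+64s .
\]
If $X<\zeta s$, then $t_0=T$ or $U=H$. By \eqref{eq:T}, \eqref{eq:large} and \eqref{eq:half},
\[
\frac12\le\frac{\E t_0}T+\frac{\E U}H\le\Big(2^{15}+\frac{58}\delta\Big)\frac{\Reg}{nsq}+\frac14 .
\]
Thus $\Reg$ is at least an absolute constant times $nsq$, and $nsq\ge\sqrt{nsT}$ by \eqref{eq:T}. Finally, $h\ge d/11$, and $T/n\le9h\ell2^{10\ell}\le e^{10\ell}$ for large $\ell$. Hence $s=9h\ell\ge d\log(T/n)/13$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:nolog}: Regret Bounds without the Logarithm}\label{app:nolog}

\begin{lemma}\label{lem:join}
Let $\lambda$ be submodular and $c\le\lambda$ on $\M$. If $S\subset\M$ is finite and nonempty, then its coordinatewise maximum $\bigvee S$ satisfies $\Delta_{i,\bigvee S}\le d\max_{\tau\in S}\Delta_{i,\tau}$.
\end{lemma}

\begin{proof}
Fix an outcome $(r,x)$ and write $g(\tau)=g(\tau;r,x)$. We claim that
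\[
g(\tau\vee\tau')+g(\tau\wedge\tau')\ge g(\tau)+g(\tau').
\]
If $x$ is below both $\tau$ and $\tau'$, equality holds. If it is below exactly one of them, the claim follows from the monotonicity of $\lambda$. Suppose that it is below neither. Every limit $\tau''$ has $g(\tau'')\ge-\lambda(\tau'')$, because $x\le\tau''$ implies $c(x)\le c(\tau'')\le\lambda(\tau'')$. The claim then follows from submodularity.

Taking expectations and using $\Delta_{i,\tau\wedge\tau'}\ge0$ gives $\Delta_{i,\tau\vee\tau'}\le\Delta_{i,\tau}+\Delta_{i,\tau'}$. Finally, $\bigvee S$ is the maximum of at most $d$ elements of $S$, one for each coordinate.
\end{proof}

We also need uniform convergence. For a class of sets of VC dimension $d$, the Rademacher average on any $N$ points is $O(\sqrt{d/N})$ with an absolute constant \cite[Section~8.3]{Ver}. The orthants $\{x:x\le\tau\}$ have VC dimension at most $d$. Apply symmetrization to the two terms of \eqref{eq:gain}, and the contraction principle to the factors $r-c(x)\in[-1,1]$. This gives an absolute constant $K_2$ such that the largest error $\varepsilon$ of the average gain over $N$ independent outcomes, taken over any finite set of limits, satisfies
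\begin{equation}\label{eq:vc}
\E\varepsilon\le K_2\sqrt{d/N},\qquad\Prob\big(\varepsilon>K_2\sqrt{d/N}+z\big)\le e^{-Nz^2/2}\quad(z\ge0).
\end{equation}
The second bound follows from the first by the bounded differences inequality.

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
We may assume that $T\ge100nd$. The learner first builds the grids \eqref{eq:grid}. It then maintains for each arm an active set $S_i$, initially $\M_i$, and an index $U_i$, initially $+\infty$. It repeatedly chooses an arm with the largest index and plays the next \emph{block} of that arm. Block $r=0,1,\dots$ has length $2^r$.

During a block, the learner uses any limit in $S_i$ in case (a), and the limit $\bigvee S_i$ in case (b). In both cases it learns the gains of all limits in $S_i$, since a run censored at $\bigvee S_i$ is censored at all of them. Let $\hat\nu_\tau$ be the average gains in the block, let $\hat v=\max_{\tau\in S_i}\hat\nu_\tau$, and put
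\[
\mathfrak c_r=K_2\sqrt{d/2^r}+\sqrt{2\log_+(T/(n2^r))/2^r}.
\]
After block $r$, the learner sets $U_i=\hat v+\mathfrak c_r$ and removes from $S_i$ all limits with $\hat\nu_\tau<\hat v-2\mathfrak c_r$.

Condition on the grids, and draw the outcomes of all blocks in advance. Let $\varepsilon_{i,r}$ be the largest error over $\M_i$ in block $r$ of arm $i$. Let $i^*$ be an arm attaining $\bar\nu$, and put $y_r=(\varepsilon_{i^*,r}-\mathfrak c_r)_+$ and $Y=\sum_{r\ge0}y_r$. Integrating the tail bound in \eqref{eq:vc} gives
\begin{equation}\label{eq:Y}
\E Y\le\sum_{r\ge0}\min\{1,n2^r/T\}\sqrt{\pi/2^{r+1}}=O\big(\sqrt{n/T}\big).
\end{equation}

Let $v_r$ be the largest penalized expected gain in $S_{i^*}$ before block $r$, so that $v_0=\bar\nu$. If a limit attaining $v_r$ is removed, then the empirically best limit, which is kept, has penalized expected gain at least $v_r+2\mathfrak c_r-2\varepsilon_{i^*,r}$. Hence $v_{r+1}\ge v_r-2y_r$. After block $r$, we also have $U_{i^*}\ge v_r-y_r$. Therefore $U_{i^*}\ge\bar\nu-2Y$ at all times.

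When an arm $i$ is chosen for block $r+1$, it thus has $U_i\ge\bar\nu-2Y$. Every $\tau\in S_i$ has $\nu_{i,\tau}\ge U_i-3\mathfrak c_r-\varepsilon_{i,r}$, so
\[
\Delta_{i,\tau}\le\nu^*-\bar\nu+2Y+3\mathfrak c_r+\varepsilon_{i,r}.
\]
The limit actually played has a gap at most $\chi$ times this bound, where $\chi=1$ in case (a) and, by Lemma~\ref{lem:join}, $\chi=d$ in case (b).

Whether block $r$ of arm $i$ is completed by round $T$ does not depend on its own outcomes, and $\E\varepsilon_{i,r}\le\mathfrak c_r$. The blocks with $r=0$ cost at most $2n$ in total. Adding the regret of the initial stage, we obtain
\[
\Reg\le3\sqrt{ndT}+2n+\chi\Big(T\,\E(\nu^*-\bar\nu)+2T\,\E Y+8\,\E\sum_{(i,r)\text{ completed}}2^r\mathfrak c_r\Big).
\]
If arm $i$ is played $T_i$ times, its contribution to the last sum is at most
\[
4K_2\sqrt{dT_i}+\sum_{r\ge0}\sqrt{2^{r+1}\log_+(T/(n2^r))}=O\big(\sqrt{dT_i}+\sqrt{T/n}\big).
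\]
Since $\sum_i\sqrt{T_i}\le\sqrt{nT}$, Lemma~\ref{lem:grid} and \eqref{eq:Y} give $\Reg=O(\chi\sqrt{ndT})$.
\end{proof}

\end{document}
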